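\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf Against a Randomized Defense, Speed Deception in Reach-Avoid Games Is Worth at Most Half of the Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies reach-avoid games between $n$ Attackers and any number of reusable Defenders, all with simple motion, in which the Attackers' maximum speeds are private. Earlier work shows that two Attackers can force one Defender to guess by moving slowly. We determine how much such deception can gain. For every arena, open target, initial state and $\varepsilon>0$, there is a randomized defense that needs no speed information and stops, in expectation, at most $n/2+\varepsilon$ fewer Attackers than an optimal informed defense. The constant $1/2$ is sharp. In the half-plane game, there are states from which $n$ informed Defenders capture all $n$ Attackers, while an arbitrarily small speed uncertainty lowers the guarantee to $(n+1)/2$ for randomized defenses and to at most one for deterministic defenses. If the Attackers share one unknown speed, the worst-case loss over all arenas is an explicit number asymptotic to $n/e$. Finally, if informed Defenders can stop $K$ Attackers, the uninformed guarantee in the worst arena is $\max\{K-n/2,0\}+O(n^{4/5})$. The extremal examples for the last two results are road networks with $n^{O(n)}$ Defenders.
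\end{abstract}

\section{Introduction}\label{section:introduction}

In a reach-avoid game, a team of attackers tries to enter a target region and a team of defenders tries to stop as many of them as possible. The problem goes back to Isaacs \cite{isaacs} and is a standard model for the protection of borders and facilities.

Even with complete information, the multiplayer game is too large to be solved directly. The usual remedy is to solve the games between pairs of players and to combine them by a maximum matching \cite{chen}. This method takes the attackers' maximum speeds as known. A defender, however, only sees the speed that an attacker chooses to use.

Differential games with private payoffs have a general theory \cite{cardaliaguet}, and concealment of a player's type has been studied in linear-quadratic games \cite{milzman}. Shishika \emph{et al.} \cite{shishika} showed that two attackers with a common unknown speed can put a turret in a dilemma by moving slowly. Wu \emph{et al.} \cite{wu} treated a simple-motion defender guarding a half-plane against two attackers with different unknown speeds. They gave sufficient conditions for a dilemma, argued that heterogeneity is an additional source of deception, and proposed the multiplayer game in more complex environments as the next problem.

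However, the results of \cite{shishika,wu} concern two attackers and one defender, and their conclusion is that a guess is unavoidable. They do not say how much a team of defenders loses when it guesses as well as possible. With many players, one wrong guess may spoil a whole plan of assignments and capture orders. To our knowledge, it was not known whether defenders that could stop every attacker with complete information can stop any fixed fraction without it.

This paper answers these questions for $n$ Attackers with simple motion. The main contributions are as follows.

(i) In every arena and for any number of Defenders, a randomized defense limits the expected gain from deception to $n/2+\varepsilon$ (Theorem \ref{theorem:half}). The comparison is with the true value of the complete information game. For a common unknown speed, the bound improves to an explicit number $\rho_n\le n/e$ (Theorem \ref{theorem:homogeneous}).

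(ii) In the half-plane game, an explicit defense captures $K(K+1)/(2n)$ Attackers in expectation whenever an informed matching captures $K$. With $K$ Defenders, a slow-speed attack shows that this cannot be improved. In particular, deception can gain $(n-1)/2$ (Theorem \ref{theorem:plane}).

(iii) On road networks with sufficiently many Defenders, both $n/2$ and $\rho_n$ are best possible for every $n\ge2$ (Theorem \ref{theorem:exact}). Moreover, the first bound is sharp up to $O(n^{4/5})$ at every level of the informed payoff (Theorem \ref{theorem:threshold}). Thus deception can let almost all Attackers through a defense that would otherwise stop half of them.

Several ingredients come from other fields. The symmetry argument in Theorem \ref{theorem:half} is the one behind maximal lotteries \cite{fishburn} and popular mixed matchings \cite{kavitha}. The lottery in Theorem \ref{theorem:homogeneous} is a discrete form of minimax-regret pricing \cite{bergemann}. Theorem \ref{theorem:plane} uses the probabilistic serial rule \cite{bogomolnaia}, and its two counting arguments were given for static matchings with $K=n$ in \cite{bhalgat}. Theorem \ref{theorem:exact} uses uniform marginals as in Colonel Blotto games \cite{hart}.

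Section \ref{section:problem} states the problem, and Section \ref{section:preliminaries} collects facts about the complete information game. Section \ref{section:tools} introduces virtual Attackers and timed networks. The main results are proved in Section \ref{section:main} and compared in Section \ref{section:comparison}.

\textit{Notations}. We write $H_n\triangleq\sum_{j=1}^n1/j$ and $(a)_+\triangleq\max\{a,0\}$. Vectors are compared componentwise, and $\mathbf{1}$ is the all-ones vector.

\section{Problem Formulation}\label{section:problem}

An \emph{arena} is a metric space whose closed balls are compact. The target $\cT$ is an open subset of the arena. Attackers $A_1,\dots,A_n$ and Defenders $D_1,\dots,D_m$ start at given points outside $\cT$. All players have simple motion: each path $\bx_{D_j}(t)$, $t\ge0$, is $1$-Lipschitz, and each path $\bx_{A_i}(t)$ is $v_i$-Lipschitz. Here $\bv=(v_1,\dots,v_n)\in[0,1]^n$ is the vector of maximum speeds, and such a tuple $\ba$ of Attacker paths is called \emph{$\bv$-admissible}.

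Attacker $A_i$ \emph{breaches} if there is a time $t$ with $\bx_{A_i}(t)\in\cT$ and $\bx_{A_i}(s)\ne\bx_{D_j}(s)$ for all $s\le t$ and all $j$. Otherwise it is \emph{stopped}, that is, captured or kept out forever. A Defender may make any number of captures. Paths are formally continued after a capture or a breach. The payoff $J$ is the number of stopped Attackers, which the Defenders maximize.

Two kinds of arena are used for examples. In the \emph{half-plane game}, the arena is $\mathbb{R}^2$, $\cT=\{[x,y]\,|\,y<0\}$, all players start in $\{y>0\}$, and no Attacker starts at a Defender's position. This is the multiplayer version of the game in \cite{wu}, with the convention that the boundary line must be crossed. A \emph{road network} is a finite connected graph with edge lengths and the path metric.

\begin{assumption}\label{assumption:speed}
The vector $\bv$ is known only to the Attackers. The Defenders know a set $\cV\subseteq[0,1]^n$ containing it. The set $\cV$ is \emph{homogeneous} if it consists of multiples of $\mathbf{1}$.
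\end{assumption}
\begin{assumption}\label{assumption:observe}
Both teams observe the paths of all players up to the present time.
\end{assumption}

A \emph{pure defense} $\gamma$ maps $\mathbf{1}$-admissible Attacker paths to Defender paths and is nonanticipative \cite{elliott}: the restriction of $\gamma(\ba)$ to $[0,t]$ depends only on that of $\ba$. Its guarantee and the \emph{informed value} are
\begin{align}
 g(\gamma,\bv)&\triangleq\min_{\ba\ \bv\text{-admissible}}J(\ba,\gamma(\ba)),\\
 J^*(\bv)&\triangleq\max_\gamma g(\gamma,\bv).
\end{align}
Both are nonincreasing in $\bv$.

A \emph{randomized defense} $q$ is a lottery over finitely many pure defenses, drawn privately at time $0$. An \emph{attack} selects, at finitely many prescribed instants, the next pieces of the Attackers' paths from what has been observed. A pure defense and an attack determine a unique play. Let $G(q,\bv)$ be the infimum of $\E J$ over the attacks that respect $\bv$. Then
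\begin{equation}
 G(q,\bv)\ge\sum_\gamma q(\gamma)\,g(\gamma,\bv).\label{eq:Gg}
\end{equation}
All our guarantees for the Defenders bound the right side of \eqref{eq:Gg}. Hence the results do not change if the Attackers are given a richer class of strategies.

\begin{definition}
The \emph{value of deception} is
\begin{equation}
 \Delta(\cV)\triangleq\inf_q\sup_{\bv\in\cV}\big[J^*(\bv)-G(q,\bv)\big].
\end{equation}
\end{definition}

Thus $\Delta(\cV)$ is the expected number of additional breaches that the Defenders must risk because they do not know $\bv$. It is nondecreasing in $\cV$. The question of this paper is: how large can the value of deception be, and how much of the informed value can the Defenders always keep?

\begin{remark}\label{remark:average}
Lower bounds will follow by averaging. Suppose that $\bv$ is drawn from a finite subset of $\cV$, and that attacks depending on $\bv$ achieve $\E J\le U$ against every pure defense. Then $\E G(q,\bv)\le U$ for every $q$. Hence every $q$ has $G(q,\bv)\le U$ for some $\bv\in\cV$, and $\Delta(\cV)\ge\E J^*(\bv)-U$.
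\end{remark}

\section{Preliminaries}\label{section:preliminaries}

\subsection{Critical speeds in the half-plane game}

As in \cite{wu}, each pair $(A_i,D_j)$ has a critical speed, namely
\begin{equation}
 \mu_{ij}\triangleq\inf_{\bp\in\cT}\frac{\|\bx_{A_i}(0)-\bp\|}{\|\bx_{D_j}(0)-\bp\|}\le1.
\end{equation}
The next lemma is the classical property of parallel navigation \cite{petrosyan}. We include the proof because it matters that the strategy does not use $v_i$.

\begin{lemma}\label{lemma:parallel}
In the half-plane game, $D_j$ has a nonanticipative strategy, independent of $v_i$, that captures $A_i$ before it breaches whenever $v_i<\mu_{ij}$.
\end{lemma}
\begin{proof}
Write $\bx_{A_i}-\bx_{D_j}=r\be$ with $\|\be\|=1$, and let $\bu$ be the Attacker's velocity. Until capture, the Defender uses the unit velocity $\bu+\lambda\be$, where
\[
 \lambda=-\bu\cdot\be+\sqrt{1-\|\bu\|^2+(\bu\cdot\be)^2}\ge1-\|\bu\|.
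\]
Then $\be$ is constant and $\dot r=-\lambda$. For $v=v_i<\mu_{ij}$, the distance $r$ therefore vanishes in finite time.

Put $\kappa=v^2/(1-v^2)$. The Apollonius disc $\{\bp:\|\bp-\bx_{A_i}\|\le v\|\bp-\bx_{D_j}\|\}$ has center $\bx_{A_i}+\kappa r\be$ and radius $vr/(1-v^2)$. The inequality $\|\bu\|\le v\|\bu+\lambda\be\|$ is equivalent to $\|\bu-\kappa\lambda\be\|\le v\lambda/(1-v^2)$. So the center moves no faster than the radius shrinks, and the discs are nested. They contain $A_i$, and the initial disc misses $\cT$.
\end{proof}

\subsection{The informed value}

\begin{lemma}\label{lemma:usc}
In every arena, $J^*$ is upper semicontinuous on $[0,1]^n$.
\end{lemma}
\begin{proof}
Let $\bv^k\to\bv$ and $g(\gamma^k,\bv^k)\ge K$ for all $k$. Choose $\theta_k\in[0,1]$ with $\theta_k\to1$ and $\theta_k\bv\le\bv^k$. For Attacker paths $\ba$, put $\ba^k(t)=\ba(\theta_kt)$. By the Arzel\`a--Ascoli theorem, the Defender paths form a compact space under locally uniform convergence. Fix a free ultrafilter on the integers, and let $\gamma(\ba)$ be the limit of $\gamma^k(\ba^k)$ along it. Each map $\ba\mapsto\gamma^k(\ba^k)$ is nonanticipative, hence so is $\gamma$.

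Let $\ba$ be $\bv$-admissible, so that $\ba^k$ is $\bv^k$-admissible. Breaching is an open condition on the paths, because $\cT$ is open and a breaching Attacker keeps a positive distance from the Defenders up to the breach. Thus, for some $k$, all Attackers that breach in $(\ba,\gamma(\ba))$ also breach in $(\ba^k,\gamma^k(\ba^k))$. There are at most $n-K$ of them, so $J^*(\bv)\ge K$.
\end{proof}

\section{The virtual Attackers and timed networks}\label{section:tools}

This section develops one tool for each team.

\subsection{Virtual Attackers}

A defense designed for a guessed speed vector $\bw$ promises nothing once a single Attacker exceeds its guessed speed. The next lemma repairs it so that each underestimated speed costs at most one Attacker. Define $N(\bv,\bw)\triangleq\#\{i:v_i>w_i\}$.

\begin{lemma}\label{lemma:virtual}
For every $\bw\in[0,1]^n$, there is a pure defense $\gamma_\bw$ such that
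\begin{equation}
 g(\gamma_\bw,\bv)\ge J^*(\bw)-N(\bv,\bw),\quad\forall\bv\in[0,1]^n.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\gamma^*$ with $g(\gamma^*,\bw)=J^*(\bw)$. Let $\tau_i\in[0,\infty]$ be the supremum of the times $t$ such that $\bx_{A_i}$ is $w_i$-Lipschitz on $[0,t]$. The $i$th \emph{virtual Attacker} follows the path $t\mapsto\bx_{A_i}(\min\{t,\tau_i\})$. The tuple $\tilde\ba$ of these paths is $\bw$-admissible and depends on $\ba$ nonanticipatively. Set $\gamma_\bw(\ba)=\gamma^*(\tilde\ba)$.

At least $J^*(\bw)$ virtual Attackers are stopped. If $v_i\le w_i$, the real and virtual paths of $A_i$ coincide. Whether an Attacker is stopped depends only on its own path and on the Defenders' paths, so the claim follows.
\end{proof}

\subsection{Timed networks}

A \emph{layered graph} is a finite connected simple graph whose vertices lie in layers $0,\dots,R$, $R\ge1$, and whose edges join consecutive layers. Each edge is either \emph{ordinary} or \emph{restricted}. Each vertex $e$ of layer $R$ is an \emph{exit} and has a level $\ell(e)\in\{0,\dots,L\}$. Some Attackers and Defenders are placed in layer $0$. A \emph{forward path} starts in layer $0$ and goes up one layer at each step.

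We turn such a graph into a road network. Choose $v_0\in(0,1)$ with $(R+1)(1/v_0-1)<1/4$, and put $\zeta=(1-v_0)/4$. Ordinary edges have length $v_0$, and restricted edges have length $v_0+2\zeta=1-2\zeta$. Put $\eta_0=0$ and $\eta_k=\eta(R+2)^k$ for $k\ge1$. An Attacker of \emph{level} $k\in\{1,\dots,L\}$ has maximum speed $v^{(k)}\triangleq v_0/(1-\eta_k)$. The number $\eta>0$ is so small that
\begin{equation}
 v_0<v^{(L)}<1,\qquad(R+1)(v^{(L)}-v_0)<v_0\zeta.\label{eq:eta}
\end{equation}
Join each exit $e$ to its own \emph{gate}, in layer $R+1$, by an ordinary edge. Attach two pendant edges to this gate. The first one, without the gate itself, belongs to $\cT$. The second one has length $(R+1)(1-\eta_{\ell(e)})$, and an additional Defender, called a \emph{guard}, starts at its far end.

Call $[t-\zeta,t+\zeta]\cap[0,\infty)$ the \emph{window} of layer $t$. An Attacker visits at most one vertex during a window. A Defender can \emph{patrol} a forward path: it stands at the vertex of each layer throughout the window of that layer, and chooses its next edge when the window ends. An Attacker \emph{cruises} if it follows a forward path of ordinary edges at speed $v_0$ until time $R$, and then runs through the gate into $\cT$ at maximum speed.

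\begin{lemma}\label{lemma:network}
(a) Let the guards go straight to their gates and stay there. Then an Attacker of level $k$ that breaches follows a forward path of ordinary edges, visits each vertex of it within the corresponding window, and uses an exit $e$ with $\ell(e)<k$.

(b) Let the Defenders move arbitrarily. Suppose that an Attacker of level $k$ cruises through an exit $e$ with $\ell(e)<k$ and is stopped. Then it is captured by a Defender that is not a guard. The vertices visited by this Defender up to the capture form a forward path, which shares a vertex of the layered graph with the Attacker's path. If the Defender's path has an edge between layers $t$ and $t+1$, the Defender is inside that edge at time $t+1/2$.
\end{lemma}
\begin{proof}
(a) The Attacker must reach a gate strictly before its guard, hence before time $(R+1)(1-\eta_{\ell(e)})\le R+1$. It needs time at least $(R+1)(1-\eta_k)$, so $k>\ell(e)$. By \eqref{eq:eta}, the length of its route to the gate exceeds $(R+1)v_0$ by less than $\zeta$. So it traverses no restricted edge and no edge backward. If it visits layer $t$ at time $s$ on this route, then
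\[
 t\,\frac{v_0}{v^{(L)}}\le s<R+1-(R+1-t)\frac{v_0}{v^{(L)}},
\]
and \eqref{eq:eta} gives $|s-t|<\zeta$.

(b) The Attacker reaches its gate at time $R+1-\eta_k$. The guard of this gate cannot be there yet, since $\eta_k>(R+1)\eta_{\ell(e)}$. No other guard reaches its own gate before time $R+1-\zeta$, so none reaches layer $R$ by time $R+1$. Hence a Defender that started in layer $0$ meets the Attacker at a time $t^*<R+1$.

Extend the layer number linearly along edges, and as a constant along pendant edges. Let $\phi(t)$ be its value at this Defender's position. Then $\phi(0)=0$, $\phi(t^*)\ge t^*$ and $|\dot\phi|\le1/v_0$. The choice of $v_0$ gives
\begin{equation}
 |\phi(t)-t|<1/4,\quad\forall t\le t^*.\label{eq:height}
\end{equation}
So the layers of the visited vertices never decrease, and these vertices form a forward path. The statement about time $t+1/2$ also follows from \eqref{eq:height}. Finally, the Defender has visited an endpoint of the edge on which the capture occurs. If this endpoint is the gate, it has also visited $e$.
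\end{proof}

\section{Main results}\label{section:main}

Assumptions \ref{assumption:speed} and \ref{assumption:observe} hold throughout. We first prove the guarantees of the Defenders and then construct attacks that match them.

\subsection{The guarantee of the Defenders}

\begin{theorem}\label{theorem:half}
For every arena, open target, number of Defenders, initial state and $\varepsilon>0$, there is a randomized defense $q$ such that
\begin{equation}
 G(q,\bv)\ge J^*(\bv)-\frac n2-\varepsilon,\quad\forall\bv\in[0,1]^n.\label{eq:half}
\end{equation}
In particular, $\Delta(\cV)\le n/2$ for every $\cV$. If the inequality is required only on a finite set $\cV$, it holds with $\varepsilon=0$.
\end{theorem}
\begin{proof}
The Defenders will draw a guess $\bw$ and play $\gamma_\bw$. Define
\[
 F(\bw,\bv)\triangleq J^*(\bw)-N(\bv,\bw)-J^*(\bv)+n/2.
\]
By Lemma \ref{lemma:virtual} and \eqref{eq:Gg}, it suffices to find a finitely supported law of $\bw$ with $\E F(\bw,\bv)\ge-\varepsilon$ for all $\bv$. No index is counted in both $N(\bv,\bw)$ and $N(\bw,\bv)$, so
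\begin{equation}
 F(\bw,\bv)+F(\bv,\bw)\ge0.\label{eq:symmetry}
\end{equation}

(1) Finite sets of speeds. Let $\cV$ be finite, and let $\bv,\bw$ be independent with any common law on $\cV$. Then $\E F(\bw,\bv)\ge0$ by \eqref{eq:symmetry}. Thus, in the matrix game $F$ on $\cV\times\cV$, every mixed choice of $\bv$ has a reply with nonnegative payoff. By the minimax theorem, some law $p$ on $\cV$ satisfies $\sum_\bw p(\bw)F(\bw,\bv)\ge0$ for all $\bv\in\cV$. This proves the last claim.

(2) All speeds. For each $\bv$, the function $F(\cdot,\bv)$ is bounded. It is upper semicontinuous by Lemma \ref{lemma:usc} and because the sets $\{\bw:w_i<v_i\}$ are open. Hence the probability measures $p$ on $[0,1]^n$ with $\int F(\bw,\bv)\,dp(\bw)\ge0$ form a weakly compact set $P_\bv$. By (1), any finitely many of these sets intersect. So some $p$ lies in all of them.

Now draw independent samples from $p$. Almost surely, the sample mean of $J^*$ converges to its mean under $p$. By the Glivenko--Cantelli theorem, the sample frequency of $\{w_i<v\}$ converges to its probability uniformly in $v$, for each $i$. Therefore the sample mean of $F(\cdot,\bv)$ converges uniformly in $\bv$, and the uniform law on a large sample has the required property.
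\end{proof}

\begin{remark}
The proof uses no description of the optimal informed strategies. It is unchanged if the Defenders have different speeds or closed capture balls, or if the Attackers' speeds range over any compact interval. For finite $\cV$, the lottery solves a linear program whose data are the numbers $J^*(\bw)$ and $N(\bv,\bw)$.
\end{remark}

\subsection{Homogeneous speeds}

Let $s$ be the smallest positive integer with $H_n-H_s\le1$, and define
\begin{equation}
 \rho_n\triangleq s(H_n-H_s).\label{eq:rho}
\end{equation}
Then $\rho_n\le s\ln(n/s)\le n/e$. Since $s/n\to1/e$, we also have $\rho_n/n\to1/e$.

\begin{theorem}\label{theorem:homogeneous}
In the setting of Theorem \ref{theorem:half}, $\Delta(\cV)\le\rho_n$ for every homogeneous $\cV$.
\end{theorem}
\begin{proof}
For $1\le j\le J^*(\mathbf{0})$, Lemma \ref{lemma:usc} gives a largest $\lambda_j\in[0,1]$ with $J^*(\lambda_j\mathbf{1})\ge j$. Let $\gamma^j$ be an optimal defense for $\lambda_j\mathbf{1}$. For larger $j$, let $\gamma^j$ be arbitrary. Play $\gamma^j$ with probability $1/j$ for $s<j\le n$, and play $\gamma^s$ with the remaining probability $1-(H_n-H_s)$.

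Suppose $J^*(\lambda\mathbf{1})=K$. For $j\le K$ we have $\lambda\le\lambda_j$, so $\gamma^j$ stops at least $j$ Attackers. If $K\ge s$, the expected payoff is at least $(s-\rho_n)+(K-s)=K-\rho_n$. If $1\le K<s$, the minimality of $s$ gives $H_n-H_{s-1}>1$, that is, $\rho_n>s-1\ge K$. The case $K=0$ is trivial.
\end{proof}

\subsection{Deceptive strategy in the half-plane game}

Let $\nu(\bv)$ be the size of a maximum matching among the pairs $(A_i,D_j)$ with $v_i<\mu_{ij}$. By Lemma \ref{lemma:parallel}, $\nu(\bv)\le J^*(\bv)$. This is the guarantee of the matching method \cite{chen} for known speeds. The next theorem determines how much of it survives deception.

\begin{theorem}\label{theorem:plane}
Consider the half-plane game.

(a) For every initial state, there is a randomized defense $q$, computable from the numbers $\mu_{ij}$ in polynomial time, such that
\begin{equation}
 G(q,\bv)\ge\frac{\nu(\bv)(\nu(\bv)+1)}{2n},\quad\forall\bv\in[0,1]^n.
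\end{equation}

(b) Let $1\le K\le n$, $v_0\in(0,1)$ and $\varepsilon>0$. There are an initial state with $K$ Defenders and a finite set $\cV\subset(v_0,v_0+\varepsilon)^n$, on which $J^*=\nu=K$, such that every $q$ has $G(q,\bv)\le K(K+1)/(2n)$ for some $\bv\in\cV$.

(c) For $K=n$, this game has $\Delta(\cV)=(n-1)/2$, and every pure defense $\gamma$ has $g(\gamma,\bv)\le1$ for some $\bv\in\cV$.
\end{theorem}
\begin{proof}
(a) Add dummy Defenders with $\mu_{ij}=0$ until $m\ge n$, and regard each Defender as one divisible unit. During an auxiliary time interval $[0,1]$, each $A_i$ consumes, at unit rate, the unexhausted Defender with the largest $\mu_{ij}$, ties being broken by index. The consumed amounts form a matrix with row sums $1$ and column sums at most $1$. By the Birkhoff--von Neumann theorem, it is a mixture of matchings, which can be found in polynomial time. Draw a matching from this mixture and apply Lemma \ref{lemma:parallel} to each pair.

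Let $t_j$ be the time at which $D_j$ is exhausted, with $t_j=1$ if it never is. Before $t_j$, Attacker $A_i$ consumes only Defenders with critical speed at least $\mu_{ij}$. So if $v_i<\mu_{ij}$, then $A_i$ is captured with probability at least $t_j$. The total consumption rate is $n$. Hence, among the Defenders of a maximum matching, the $r$th smallest $t_j$ is at least $r/n$. Summing over $r\le\nu(\bv)$ proves (a).

(b) We proceed in three steps.

(1) The initial state. Put $\bp_i=[i,0]$ and $d_i=\sqrt{1+i^2}$. For a small $\delta>0$, let
\begin{align*}
 \bx_{A_i}(0)&=\Big[(1-v_0^2)i,\ v_0\sqrt{1+(1-v_0^2)i^2}\Big],\\
 \bx_{D_j}(0)&=[0,\,1-j\delta],\qquad j=1,\dots,K.
\end{align*}
Then $\|\bx_{A_i}(0)-\bp_i\|=v_0d_i$. Write $\bx_{A_i}(0)=[x_i,y_i]$. For a Defender at $[0,y]$ and $w\in(0,1)$, the minimum of $\|\bx_{A_i}(0)-\bp\|^2-w^2\|[0,y]-\bp\|^2$ over the boundary line of $\cT$ equals
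\[
 y_i^2-w^2y^2-\frac{w^2x_i^2}{1-w^2}.
\]
The critical speed $\mu_i(y)$ is the unique zero of this expression in $w$. It is strictly decreasing in $y$, and $\mu_i(1)=v_0$. Implicit differentiation gives
\begin{equation}
 \mu_i(1-\sigma)=v_0\big(1+\sigma/d_i^2\big)+O(\sigma^2).\label{eq:mu}
\end{equation}
Say that $A_i$ has level $k_i\in\{1,\dots,K+1\}$ if $v_i=\mu_i(1-(k_i-\frac12)\delta)$. Then $v_i<\mu_{ij}$ exactly when $k_i\le j$. Let $\cV$ consist of the speed vectors in which each of the levels $1,\dots,K$ occurs once and all remaining levels equal $K+1$. Thus $\nu=K$ on $\cV$, and $\cV\subset(v_0,v_0+\varepsilon)^n$ for small $\delta$.

(2) The attack. Fix $\tau\in(0,1/(4K)]$, independent of $\delta$, with $2\tau<\|\bx_{A_i}(0)-[0,1]\|$ for all $i$. Each $A_i$ moves along the ray through $\bp_i$, at speed $v_0$ until time $\tau$ and at maximum speed afterwards. For small $\delta$, no capture occurs by time $\tau$. By \eqref{eq:mu}, $A_i$ reaches $\bp_i$ at time
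\begin{align}
 T_i&=\tau+v_0(d_i-\tau)/v_i\nonumber\\
 &=d_i-\Big(1-\frac{\tau}{d_i}\Big)\Big(k_i-\frac12\Big)\frac{\delta}{d_i}+O(\delta^2)\nonumber\\
 &\le d_i-\Big(k_i-\frac78\Big)\frac{\delta}{d_i}+O(\delta^2).\label{eq:arrival}
\end{align}
In particular $T_i<d_i$. If $A_i$ is stopped, some $D_j$ meets it at a time in $(\tau,T_i]$. This Defender could then accompany $A_i$ to $\bp_i$, so
\begin{equation}
 \|\bx_{D_j}(t)-\bp_i\|\le T_i-t,\quad t\in\{0,\tau\}.\label{eq:necessary}
\end{equation}
Since $\|\bx_{D_j}(0)-\bp_i\|=d_i-j\delta/d_i+O(\delta^2)$, the case $t=0$ and \eqref{eq:arrival} force $j\ge k_i$ for small $\delta$. The case $t=\tau$ forces $\bx_{D_j}(\tau)$ to lie in
\[
 Z_i\triangleq\{\bx:\|\bx-[0,1]\|\le\tau+K\delta,\ \|\bx-\bp_i\|\le d_i-\tau\}.
\]
As $\delta\downarrow0$, the compact set $Z_i$ shrinks to the point at distance $\tau$ from $[0,1]$ in the direction of $\bp_i$. These $n$ points are distinct, so the sets $Z_i$ are disjoint for small $\delta$.

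(3) The count. Fix a pure defense, and say that $D_j$ is \emph{committed} to $A_i$ if $\bx_{D_j}(\tau)\in Z_i$. Each Defender is committed to at most one Attacker, which shows that $J^*\le K$ on $\cV$. The commitments do not depend on the levels, because the attack does not depend on them before $\tau$. Draw $\bv$ uniformly from $\cV$. A Defender $D_j$ committed to $A_i$ can stop it only if $k_i\le j$, which has probability $j/n$. Hence $\E J\le\sum_{j=1}^Kj/n$, and Remark \ref{remark:average} proves (b).

(c) The value of $\Delta(\cV)$ follows from (a) and (b). Given a pure defense, let $j_i$ be the largest index of a Defender committed to $A_i$, with $j_i=0$ if there is none. The nonzero $j_i$ are distinct. Set $k_i=j_i+1$ whenever $1\le j_i<n$, and complete these levels to a permutation of $1,\dots,n$. Only an Attacker with $j_i=n$ can then be stopped.
\end{proof}

\begin{remark}
The attack above is a slow-speed strategy of the kind proposed in \cite{shishika,wu}, and it is free of risk, since $J\le J^*$ in every play. By Theorem \ref{theorem:half}, no other form of speed deception in any arena improves on the gain $(n-1)/2$ by more than $1/2$. By monotonicity, the same initial state has $\Delta\ge(n-1)/2$ for the continuous ranges $[v_0,1)^n$ considered in \cite{wu}.
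\end{remark}

\subsection{The exact constants}

\begin{theorem}\label{theorem:exact}
Let $n\ge2$.

(a) For every odd $L$, there are a game on a road network and a finite set $\cV$, on which $J^*=n$, such that every $q$ has $G(q,\bv)\le n/2+n/(2L)$ for some $\bv\in\cV$.

(b) There are a game on a road network and a finite homogeneous set $\cV$ with $\Delta(\cV)=\rho_n$.

Consequently, over all arenas, targets, initial states and numbers of Defenders, the supremum of $\Delta(\cV)$ is $n/2$ for general $\cV$ and $\rho_n$ for homogeneous $\cV$.
\end{theorem}
\begin{proof}
Use a layered graph with $R=2$. Attacker $A_i$ starts at a vertex $a_i$. Ordinary edges join $a_i$ to a vertex $a_i'$, and $a_i'$ to exits $e_{i\ell}$ of levels $\ell=0,\dots,L-1$. There are $M$ Defenders at a vertex $o$ of layer $0$. For each pair $(i,\ell)$ there is a restricted path $o,o_{i\ell},e_{i\ell}$.

Let $k_i$ be the level of $A_i$. By Lemma \ref{lemma:network}(a), the guards and $k_i$ Defenders patrolling the paths to $e_{i0},\dots,e_{i,k_i-1}$ stop $A_i$. So informed Defenders can stop any set of Attackers whose levels sum to at most $M$.

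Conversely, let all Attackers cruise, and let $c_i$ be the number of Defenders inside the edges $oo_{i\ell}$, $0\le\ell<L$, at time $1/2$. For a fixed pure defense, the numbers $c_i$ do not depend on the levels, and $\sum_ic_i\le M$. If $k_i>c_i$, some edge $oo_{i\ell}$ with $\ell<k_i$ is empty at that time. Then $A_i$ chooses $e_{i\ell}$ and breaches by Lemma \ref{lemma:network}(b). Hence, for random levels,
\begin{equation}
 \E J\le\sum_{i=1}^n\Pr(k_i\le c_i).\label{eq:blotto}
\end{equation}

(a) Let $L=2b+1$ and $M=n(b+1)$. There are random levels, each uniform on $\{1,\dots,L\}$, whose sum is always $M$. To see this, split the Attackers into pairs and at most one triple. Take $u$ uniform on $\{0,\dots,2b\}$ and $u'=(u+b)\bmod L$. Give each pair the levels $u+1$ and $2b-u+1$. Give the triple the levels $u+1$, $u'+1$ and $3b-u-u'+1$. The last of these runs through the odd levels for $u\le b$ and through the even levels for $u>b$. Let $\cV$ be the support of this law. Then $J^*=n$ on $\cV$, while \eqref{eq:blotto} gives $\E J\le M/L=n/2+n/(2L)$.

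(b) Let $L=M=n!$, and let $s$ be as in \eqref{eq:rho}. Draw $j\in\{s,\dots,n\}$ with $\Pr(j\ge r)=s/r$ for $s\le r\le n$, and give all Attackers the level $M/j$. Then $\E J^*\ge\E j=s+\rho_n$. Also $\Pr(M/j\le c_i)\le sc_i/M$, so \eqref{eq:blotto} gives $\E J\le s$. Remark \ref{remark:average} and Theorem \ref{theorem:homogeneous} complete the proof.
\end{proof}

\subsection{The threshold at one half}

If $J^*\ge K$ on $\cV$, Theorem \ref{theorem:half} guarantees about $K-n/2$ stopped Attackers, and it says nothing when $K\le n/2$. Theorem \ref{theorem:plane} might suggest that the true guarantee is about $K^2/(2n)$. The next theorem shows that this fails in general arenas. A matching names the Attackers that will be captured. An optimal informed defense may instead leave it to the Attackers to decide who is sacrificed, and they can then offer exactly those whose speeds have been underestimated.

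\begin{theorem}\label{theorem:threshold}
For all $n\ge2$ and $0\le K\le n$, there are a game on a road network with $n^{O(n)}$ Defenders and a finite set $\cV$, on which $J^*\ge K$, such that every $q$ has
\begin{equation}
 G(q,\bv)\le(K-n/2)_++11\,n^{4/5}
\end{equation}
for some $\bv\in\cV$.
\end{theorem}
\begin{proof}
In steps (1)--(3) we construct, for every $n\ge1$, a game and a law of the levels such that $J^*\ge n/2-3n^{4/5}$ on its support, while an attack achieves $\E J\le6n^{4/5}$ against every pure defense. Step (4) treats general $K$.

(1) The layered graph. Put $L=n$, $B=\lceil n^{4/5}\rceil$ and $C=n^{3/5}$. A \emph{history} of length $r\le n$ is a sequence $h=(\beta_1,z_1,\dots,\beta_r,z_r)$ with $\beta_i\in\{0,\dots,n\}$ and $z_i\in\{0,1\}$. One may read $\beta_i$ as the Defenders' guess of the level of $A_i$, and $z_i=1$ as the Attackers' decision to exempt $A_i$ from that guess. A history of length $n$ is \emph{complete}. A complete history is \emph{balanced} if
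\begin{equation}
 \sum_{i=r}^n\Big(z_i-\frac{\beta_i}{n}\Big)\le C,\quad r=1,\dots,n.\label{eq:balanced}
\end{equation}

Each $A_i$ has its own tree of ordinary edges, called its \emph{lane}. The lane has a vertex $(i,h)$ in layer $r(n+2)$ for every history $h$ of length $r$, and $A_i$ starts at $(i,\emptyset)$. If $h$ is not complete, one edge leads from $(i,h)$ to a fork. For each $\beta\in\{0,\dots,n\}$, a path leads from this fork through vertices $(i,h,\beta,1),\dots,(i,h,\beta,n)$. The last of them is joined to $(i,h\beta0)$ and $(i,h\beta1)$, where $h\beta z$ is $h$ extended by $(\beta,z)$. If $\omega$ is complete, $(i,\omega)$ is joined to an exit $e(i,\omega)$ of level
\begin{equation}
 \ell(e(i,\omega))=\begin{cases}
 0,&\omega\text{ balanced},\ z_i=1,\\
 \beta_i,&\omega\text{ balanced},\ z_i=0,\\
 n,&\omega\text{ not balanced}.
 \end{cases}\label{eq:levels}
\end{equation}

For every history $h$, a separate restricted path leads from layer $0$ to a vertex $o_h$ in the layer of $(i,h)$. If $h$ is not complete, $n$ Defenders, the \emph{blockers} of $h$, start at the beginning of this path. For each $\beta$ there is then a restricted path
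\begin{equation}
 o_h,\ o_{h,\beta},\ (1,h,\beta,1),\ (2,h,\beta,2),\ \dots,\ (n,h,\beta,n),\label{eq:block}
\end{equation}
which crosses branch $\beta$ of every lane. If $h=\omega$ is complete, $B$ Defenders, the \emph{interceptors} of $\omega$, start at the beginning of the path, and restricted edges join $o_\omega$ to the exits $e(1,\omega),\dots,e(n,\omega)$. Thus $R=n(n+2)+1$, and the number of Defenders, guards included, is $n^{O(n)}$.

(2) The informed defense. Let the levels $k_1,\dots,k_n$ be known. The guards go to their gates, and all other Defenders patrol. For $h$ of length $r-1<n$, put $\beta(h)=k_r$ if $A_r$ visits $(r,h)$ during the window of that layer, and $\beta(h)=0$ otherwise. The blockers of $h$ take the $n$ paths \eqref{eq:block} with $\beta\ne\beta(h)$, one each. Call $A_i$ a \emph{visitor} of a complete history $\omega$ if it visits $(i,\omega)$ during the window of that layer. The interceptors of $\omega$ go to the exits of $B$ visitors, or of all visitors if there are fewer.

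Suppose that $A_i$ breaches. By Lemma \ref{lemma:network}(a), it stays in its lane and follows some complete history $\omega$. After each prefix $h$ it takes the branch $\beta(h)$, since it would otherwise meet a blocker. In particular $\beta_i=k_i$. Its exit has level below $k_i$, so \eqref{eq:levels} shows that $\omega$ is balanced and $z_i=1$.

Let $\Omega$ be the set of histories followed by breaching Attackers. Each $\omega\in\Omega$ has more than $B$ visitors, and each Attacker is a visitor of at most one history. Hence $|\Omega|\le n/B$. Consider the tree of prefixes of the histories in $\Omega$, whose edges carry labels $(\beta,z)$. A breaching $A_i$ gives an edge of depth $i$ with $z=1$. So the number of breaches is at most $\sum z$, where the sum runs over all edges of the tree. Adding the histories one at a time partitions these edges into $|\Omega|$ suffixes of balanced histories. By \eqref{eq:balanced},
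\[
 \sum z\le\sum\frac{\beta}{n}+C|\Omega|.
\]
At depth $r$, the label $\beta$ is zero except on the edges leaving at most one node, where it equals $k_r$. Every node has at most two children, and at most $|\Omega|$ nodes have two. Hence $\sum\beta/n\le\sum_rk_r/n+|\Omega|$, and
\begin{equation}
 J^*\ge n-\frac1n\sum_{r=1}^nk_r-\frac{(C+1)n}{B}.
\end{equation}
If $\sum_rk_r\le n(n+1)/2$, this is at least $n/2-3n^{4/5}$.

(3) The attack. All Attackers cruise along the same history $\omega$, which they build as follows. Suppose that at time $t$ they are at the vertices $(i,h)$, where $h$ has length $r-1$. At time $t+1/2$, at least one of the $n+1$ edges $o_ho_{h,\beta}$ has no blocker of $h$ inside it. The Attackers let $\beta_r$ be the smallest such $\beta$. They choose $z_r=1$ if $k_r\le\beta_r$, and $z_r=0$ otherwise.

Suppose that $\omega$ is balanced. Then \eqref{eq:levels} gives $\ell(e(i,\omega))<k_i$ for every $i$, so Lemma \ref{lemma:network}(b) applies. The forward path of a blocker of any history $h$ can enter a lane only after an edge $o_ho_{h,\beta}$, and it then visits only vertices whose histories begin with $(h,\beta)$. It can therefore meet an Attacker's path only if $\omega$ begins with $(h,\beta)$. By the choice of $\beta_r$ and the last statement of the lemma, no blocker makes a capture. A forward path of an interceptor meets the lanes in at most one exit, which belongs to the interceptor's own history. Hence at most $B$ Attackers are stopped.

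Now fix a pure defense, and let the levels be independent and uniform on $\{1,\dots,n\}$. The play up to the choice of $\beta_r$ is determined by $k_1,\dots,k_{r-1}$. Given these levels, $z_r=1$ has probability $\beta_r/n$. So $S_r=\sum_{i\le r}(z_i-\beta_i/n)$ is a martingale with $\E S_n^2\le n/4$. If $\omega$ is not balanced, then $\max_r|S_r|>C/2$. By the Kolmogorov--Doob inequality, this has probability at most $n/C^2=n^{-1/5}$. Therefore
\[
 \E J\le B+n^{4/5}\le3n^{4/5}.
\]
By symmetry, the event $\sum_rk_r\le n(n+1)/2$ has probability at least $1/2$. Conditioning on it gives a law with $\E J\le6n^{4/5}$, on whose support $J^*\ge n/2-3n^{4/5}$.

(4) General $K$. Put
\[
 n_2=\min\big\{n,\max\{2,\lceil2K-n+6n^{4/5}\rceil\}\big\}
\]
and $n_1=n-n_2$. Take the game of Theorem \ref{theorem:exact}(a) with $n_2$ Attackers and $L=2n+1$. If $n_1>0$, also take the game of steps (1)--(3) with $n_1$ Attackers. Join two starting vertices of the two networks by an edge so long that no player can cross it before time $R+1$ of either part.

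Playing the two informed defenses gives $J^*=n$ if $n_1=0$, and $J^*\ge n_2+n_1/2-3n^{4/5}\ge K$ otherwise. For the attack, draw the levels of the two parts independently, let $\cV$ be the support, and run both attacks. Conditionally on the levels of the other part, the numbers $c_i$ are still fixed, and $\beta_r$ is still determined by $k_1,\dots,k_{r-1}$. So both estimates remain valid, and
\[
 \E J\le\frac{n_2+1}{2}+6n^{4/5}\le(K-n/2)_++11n^{4/5}.
\]
Remark \ref{remark:average} completes the proof.
\end{proof}

\section{Comparison of the Bounds}\label{section:comparison}

Table \ref{table:bounds} evaluates the bounds for several team sizes. We have $\rho_3=5/6$, and $\rho_n\le n/e<(n-1)/2$ for $n\ge4$. Hence, for every $n\ge3$, heterogeneous speeds in the half-plane game with $n$ Defenders can gain strictly more than a common speed can gain in any arena. This gives a quantitative form to the observation of \cite{wu} that heterogeneity helps the Attackers.

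\begin{table}[htbp]
\centering
\caption{Worst-case value of deception with any number of Defenders}
\label{table:bounds}
\begin{tabular}{lcccc}
\hline
$n$ & 2 & 4 & 10 & 100\\
\hline
Heterogeneous, all arenas & 1 & 2 & 5 & 50\\
Heterogeneous, half-plane (at least) & 0.5 & 1.5 & 4.5 & 49.5\\
Homogeneous, all arenas & 0.5 & 1.17 & 3.38 & 36.47\\
\hline
\end{tabular}
\end{table}

The examples that reach these values use several Defenders. With one Defender in the half-plane, the loss can still be linear in $n$. For even $n$ and a small $y>0$, place the Defender at $[0,y]$ and $n/2$ Attackers at each of $[\pm1,y]$. A fair coin gives one group the speed $y/1.1$ and the other the speed $y/0.9$. An informed Defender captures the slow group by pure pursuit within time $(1+ny)/(1-y)<1.1$. Now let all Attackers descend at speed $y/1.1$ until time $1/2$, and at maximum speed afterwards. The fast group breaches before time $1$. The slow group can be reached only if the Defender's abscissa at time $1/2$ is within $0.6$ of its own, which holds for at most one side. Thus $\Delta\ge n/4$.

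\section{Conclusion}

We have determined the worst-case value of concealing maximum speeds in reach-avoid games with simple motion and any number of reusable Defenders. For $n\ge2$ Attackers it is $n/2$ when the speeds may differ and $\rho_n\sim n/e$ when they are equal. Randomization is essential, since the guarantee of every deterministic defense can fall from $n$ captures to one. In the worst arena, an informed guarantee of a fraction $\alpha$ of the Attackers becomes $(\alpha-1/2)_+$ as $n\to\infty$.

Two questions are not settled here. For a single Defender, we only know that the best constant lies between $1/4$ and $1/2$. We also do not know whether the homogeneous constant and the threshold of Theorem \ref{theorem:threshold}, which are attained on networks with very many Defenders, are attained in the half-plane.

\end{document}
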